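\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathrm{e}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Worst-Case Rate-Distortion Analysis of Quantizers with Linear Error Feedback after an Overload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If overloading is neglected, the mean squared error (MSE) of an optimized quantizer with error feedback decays exponentially in the oversampling ratio $\lambda$. In this paper, we show that no linear time-invariant feedback filter retains this decay in the worst case once a temporary overload is allowed. We analyze the exact saturating loop. Its input may slightly exceed the quantizer range for a finite time, and afterwards consists of a prescribed in-range signal and a small perturbation that need not be bandlimited. For a fixed quantizer and a fixed perturbation amplitude, we prove that the worst-case long-run MSE is at least $\exp(-O(\ln^2\lambda))$ for every stable noise shaping filter of any order with energy at most $\E^{\lambda}$. For filters of bounded energy whose predicted MSE is exponentially small, the worst-case MSE does not even tend to zero. The proofs construct inputs that keep the quantizer overloaded forever. With a limiter in the feedback path, exponential decay holds for the same inputs, so the loss is caused by the linearity of the feedback.
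\end{abstract}

\section{Introduction}

A quantizer with few output levels can represent a lowpass signal accurately if it runs well above the Nyquist rate. The usual method is error feedback: past rounding errors are filtered and added to the next sample, which moves the error out of the signal band. Single-loop $\Delta\Sigma$ modulators work in this way \cite{ST}. A basic question is how quickly the in-band mean squared error (MSE) can decrease with the oversampling ratio $\lambda$ when the number of bits per sample is fixed.

Several analyses give an exponential answer. Derpich et al.\ \cite{Derpich} obtain it under a white noise model, using pre- and post-filters matched to the input spectrum. Ohno, Shiraki, Tariq, and Nagahara \cite{Ohno} remove both the additional filters and the knowledge of the spectrum. Assuming that the overload error is negligible, they find the optimal feedback filter and an MSE of $O(\nu^{-\lambda})$, where $\nu-1$ is the signal-to-noise ratio of the static quantizer. Ordentlich and Erez \cite{OE} justify a related model with a dithered quantizer that avoids overload with high probability, and leave aside the effect of an overload that does occur.

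For bounded inputs, the noise model can be dispensed with. Daubechies and DeVore \cite{DD} attain every polynomial rate with nonlinear feedback. G\"unt\"urk \cite{Gunturk} and Deift, G\"unt\"urk, and Krahmer \cite{DGK} attain exponential rates with linear feedback, by choosing filters for which an overload never occurs. The lower bound of Krahmer and Ward \cite{KW}, which applies to arbitrary encoders, is also exponential. Stability beyond the no-overload condition has recently been established for a family of second-order filters with bandlimited inputs and small initial states \cite{JKL}.

On the other hand, designers know that a high-order loop may fail to return to normal operation after an overload, and they provide limiters or resets for this reason \cite{ST}. The phenomenon is usually explained by replacing the quantizer with a variable gain \cite{AP,BF}. The closest rigorous results that we know concern particular loops. A chain of three or more integrators cannot be globally stabilized by saturated linear state feedback \cite{Fuller,SY}, although nested saturations succeed \cite{Teel}. Bounded inputs adapted to the state can destabilize second-order modulators \cite{Yilmaz,JKL}. These results do not exclude a more elaborate linear filter that combines exponential accuracy with recovery. Such a filter could have an order that grows with $\lambda$, and it need not contain any exact integrator.

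In this paper, we exclude this possibility for the architecture of \cite{Ohno}. Let $L$ be the saturation level and $d$ the quantization interval. The input is bounded by $L+a$, and after a finite time it stays in range and within $a$ of a prescribed signal. As in \cite{Ohno}, its spectrum is not restricted. Provided that $L/a$ and the energy of the filter are at most $\E^{\lambda}$, we prove that the worst-case long-run MSE is at least
\[
 \min(a,d)^2\exp\bigl(-C\ln\lambda\,\ln(\lambda L/a)\bigr)
\]
for every stable linear time-invariant (LTI) filter and every number of bits, where $C$ is an absolute constant. This is our main result. To our knowledge, it is the first lower bound for this whole class of quantizers that decays more slowly than every exponential.

We first show that a steep rise in the impulse response of the inverse noise shaping filter permits an overload that never ends. Next, we show that strong in-band attenuation forces such a rise. The lower bound follows from these two facts. For filters of bounded energy and fixed $L/a$, they also imply that an exponentially small predicted MSE entails a worst-case MSE of at least $a^2/16$ for large $\lambda$. We then give versions for random inputs, and verify that a limiter restores exponential decay. Our bounds are asymptotic, and we do not know whether the order $\ln^2\lambda$ in the exponent is the best possible.

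\section{Quantizer with error feedback}

Let $Q$ be the $b$-bit mid-rise quantizer, $b\ge1$. It rounds to the nearest of the levels $-L,-L+d,\ldots,L$, where $2L=(2^b-1)d$, with ties rounded upward. The midpoints between adjacent levels are called thresholds. An overload occurs when the input of $Q$ exceeds $L+d/2$ in magnitude. Note that $L+d/2\le2L$.

The noise shaping filter is $R[z]=\sum_{k\ge0}r_kz^{-k}$, with real coefficients, $r_0=1$, and $\sum_k|r_k|<\infty$. This includes stable rational filters of all orders. Its energy is $\|R\|^2=\sum_kr_k^2$. The loop starts at rest and, for an input $x$, obeys
\begin{equation}\label{eq:loop}
 u_n=x_n+\sum_{k\ge1}r_kw_{n-k},\qquad v_n=Q(u_n),\qquad w_n=v_n-u_n .
\end{equation}
The error $e=v-x$ satisfies $e=R[z]w$, whether or not there is an overload. Expand the inverse filter as a formal series,
\[
 1/R[z]=\sum_{k\ge0}h_kz^{-k},\qquad h_0=1 .
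\]
We do not assume that it is stable. As $w_n=\sum_{k=0}^nh_ke_{n-k}$, the first equation of \eqref{eq:loop} can be written as
\begin{equation}\label{eq:u}
 u_n=x_n-\sum_{k=1}^{n}h_ke_{n-k}.
\end{equation}

We now specify the inputs. Fix a reference signal $s$, for example zero or a sampled bandlimited signal, and an amplitude $a>0$ such that
\[
 \mu:=a+\sup_n|s_n|<L .
\]

\begin{definition}
An input $x$ is admissible if $|x_n|\le L+a$ for all $n$ and $|x_n-s_n|\le a$ for all sufficiently large $n$. The quantizer recovers if, for every admissible input, there are infinitely many times without an overload.
\end{definition}

Thus, an admissible input leaves the range $[-L,L]$ at only finitely many times. Our notion of recovery is deliberately weak, as it allows the quantizer to be overloaded most of the time.

The output is observed through the ideal lowpass filter with band $|\omega|\le\pi/\lambda$, where $\lambda$ need not be an integer. We define the MSE of a bounded error sequence by
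\begin{equation}\label{eq:mse}
 M_\lambda(e)=\limsup_{T\to\infty}\frac{1}{2\pi T}\int_{-\pi/\lambda}^{\pi/\lambda}\Bigl|\sum_{n=0}^{T-1}e_n\E^{-j\omega n}\Bigr|^2d\omega .
\end{equation}
The square root of $M_\lambda$ is a seminorm that vanishes on sequences tending to zero. Hence, a transient contributes nothing to the MSE, however long it lasts. The worst-case MSE and the in-band noise gain are
\[
 D_\lambda(R)=\sup_{x\ \mathrm{admissible}}M_\lambda(v-x),\qquad
 I_\lambda(R)=\frac1{2\pi}\int_{-\pi/\lambda}^{\pi/\lambda}|R[\E^{j\omega}]|^2d\omega .
\]
For comparison, the model of \cite{Ohno} requires $\|R\|^2<\nu$ and, for an input of variance $\sigma_x^2$, predicts the MSE
\begin{equation}\label{eq:pred}
 \frac{I_\lambda(R)}{\nu-\|R\|^2}\,\sigma_x^2 .
\end{equation}
That paper also allows a frequency weight $p(\lambda\omega)$. If $p\ge p_0>0$ on $[-\theta\pi,\theta\pi]$ with $0<\theta\le1$, the weighted MSE is at least $p_0^2M_{\lambda/\theta}(e)$, so our lower bounds carry over.

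We use the following mild restriction on the parameters.

\begin{assumption}\label{as:1}
The parameters satisfy $\lambda\ge2$, $\|R\|^2\le\E^{\lambda}$, and $L/a\le\E^{\lambda}$.
\end{assumption}

Throughout, $C$ denotes a positive absolute constant whose value may change from one formula to another.

\section{Noise Shaping Filters with Persistent Overload}

Suppose that $h_k$ is much smaller at short lags than at some lag $N$. While $|u_n|$ is large, the short lags in \eqref{eq:u} cannot change its sign. A small change in the input then needs a long lag to alter a decision, and the altered decision needs another long lag to have an appreciable effect on $u$. If these two lags add up to more than $N$, the input moves $u$ before the loop can respond. It can therefore keep $|u_n|$ large. To quantify this, we introduce the notion of a steep index.

\begin{definition}
Let $\kappa\ge2$. An integer $N\ge1$ is $\kappa$-steep if
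\begin{equation}\label{eq:steep}
 |h_N|\ge\kappa N\sum_{k=0}^{\lfloor2N/3\rfloor}|h_k| .
\end{equation}
\end{definition}

A single steep index is enough to prevent recovery (see Appendix \ref{app:1} for the proof).

\begin{theorem}\label{th:trap}
Suppose that $N$ is $(144L/a)$-steep. Then there is an input with $|x_n|\le L+a/4$ for $n<N$ and $|x_n-s_n|\le a/4$ for $n\ge N$ such that
\begin{equation}\label{eq:trap}
 |u_n|\ge\frac{a|h_N|}{48N}\ge3L\qquad\text{for all }n\ge N .
\end{equation}
\end{theorem}

No condition is imposed on $h_k$ for $k>N$. Consequently, the overload cannot be removed by any modification of the filter, such as adding narrow resonances or slow leakage, that preserves \eqref{eq:steep}. This is what allows us to treat filters of unrestricted order.

To relate steep indices to the noise gain, define
\[
 W_\kappa=\sup\Bigl(\{1\}\cup\{|h_N|/N: N\text{ is $\kappa$-steep}\}\Bigr)\in[1,\infty].
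\]
In the absence of steep indices, the impulse response can gain only a factor of $\kappa N^2$ as the lag increases from $2N/3$ to $N$. Repeating this over $O(\ln\lambda)$ scales gives the following theorem, which is proved in Appendix \ref{app:2}.

\begin{theorem}\label{th:growth}
Let $\lambda\ge2$, $\|R\|^2\le\E^\lambda$, and $2\le\kappa\le\E^{7\lambda}$. Then $I_\lambda(R)>0$ and
\begin{equation}\label{eq:growth}
 W_\kappa^2\,I_\lambda(R)\ge\exp\bigl(-C\ln\lambda\,\ln(\kappa\lambda)\bigr).
\end{equation}
\end{theorem}

\section{Rate-Distortion Analysis}

If the quantizer recovers, Theorem \ref{th:trap} shows that $W_\kappa=1$ for $\kappa=144L/a$. Under Assumption \ref{as:1}, this $\kappa$ is in the range of Theorem \ref{th:growth}, and we obtain:

\begin{theorem}\label{th:recover}
Under Assumption \ref{as:1}, every quantizer that recovers satisfies
\[
 I_\lambda(R)\ge\exp\bigl(-C\ln\lambda\,\ln(\lambda L/a)\bigr).
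\]
\end{theorem}

Theorem \ref{th:recover} limits the predicted MSE \eqref{eq:pred}, but it does not by itself limit the actual MSE. Overload errors are shaped by $R[z]$ just as rounding errors are, so an overloaded quantizer might still be accurate. However, when $u$ is far from all the thresholds, an in-band sinusoid can be added to the input without changing any output sample. In Appendix \ref{app:3}, we use this observation to prove our main result.

\begin{theorem}\label{th:main}
Under Assumption \ref{as:1}, for every filter $R[z]$ and every reference signal, there is an admissible input such that
\begin{equation}\label{eq:main}
 M_\lambda(v-x)\ge\min(a,d)^2\exp\bigl(-C\ln\lambda\,\ln(\lambda L/a)\bigr).
\end{equation}
\end{theorem}

For a fixed quantizer and fixed $a$, the worst-case MSE is thus at least $\exp(-O(\ln^2\lambda))$, even if the filter is redesigned for each $\lambda$. The $b\lambda$ bits spent per Nyquist interval guarantee only $O(\ln^2\lambda)$ bits of accuracy. The same order results if $a$ shrinks, or if $L$ grows with $b$ fixed, like any fixed power of $\lambda$. For $D_\lambda(R)/\min(a,d)^2$ to be exponentially small, $\ln(L/a)$ must be at least of order $\lambda/\ln\lambda$.

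Filters designed for an exponentially small MSE perform far worse than \eqref{eq:main} requires (see Appendix \ref{app:4}).

\begin{theorem}\label{th:collapse}
Fix $\nu\ge1$ and $L/a$. There are constants $C_1$ and $\lambda_0$, depending only on these two numbers, with the following property. If
\[
 \lambda\ge\lambda_0,\qquad \|R\|^2\le\nu,\qquad I_\lambda(R)\le\exp(-C_1\sqrt\lambda),
\]
then some admissible input overloads the quantizer at all sufficiently large times and gives
\begin{equation}\label{eq:collapse}
 M_\lambda(v-x)\ge a^2/16 .
\end{equation}
\end{theorem}

When $s=0$, an output that is identically zero would give an MSE of at most $a^2$. In the worst case, these filters improve on that by a factor of at most 16.

The inputs in \cite{Ohno} are stationary processes. When the inverse filter is stable, the above bounds also hold for stationary solutions whose input never exceeds $a$ in magnitude.

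\begin{theorem}\label{th:stat}
Let $s=0$ and $\sum_k|h_k|<\infty$. Under the hypotheses of Theorem \ref{th:main}, there are bounded, jointly stationary, zero-mean processes $x,u,v,w$ that satisfy \eqref{eq:loop} and $|x_n|\le a$ for all $n\in\mathbb Z$, such that the spectral measure of $v-x$ on $[-\pi/\lambda,\pi/\lambda]$ is at least the right side of \eqref{eq:main}. Under the hypotheses of Theorem \ref{th:collapse}, the same holds with the bound $a^2/16$.
\end{theorem}

So far, the perturbation has been adapted to the filter. White Gaussian noise, which is not adapted to it, also allows an overload to last for a very long time.

\begin{theorem}\label{th:gauss}
There is an absolute constant $C$ with the following property. Let $\lambda\ge2$, $\|R\|^2\le\E^\lambda$, and $1\le L/\sigma\le\E^\lambda$, and let $T\le\E^\lambda$ be a positive integer. Suppose that
\[
 I_\lambda(R)<\exp\bigl(-C\ln\lambda\,\ln(\lambda TL/\sigma)\bigr).
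\]
Then there is a finite input segment such that, if it is followed by independent zero-mean Gaussian samples of variance $\sigma^2$, the quantizer is overloaded at each of the next $T$ times with probability at least $1-1/T$.
\end{theorem}

If $I_\lambda(R)$ is exponentially small and $L/\sigma$ is fixed, $\ln T$ can be of order $\lambda/\ln\lambda$. Theorems \ref{th:stat} and \ref{th:gauss} are proved in Appendix \ref{app:5}.

\section{Design of Quantizers that Recover}\label{sec:design}

We check that the admissible inputs do not make accurate quantization impossible in themselves. The two designs below are known, and we only verify their behavior for these inputs. We use the fact that if $R[z]$ has a finite impulse response, and $e_n=(R[z]w)_n$ and $|w_n|\le d/2$ for all large $n$, then Parseval's identity gives
\begin{equation}\label{eq:fir}
 M_\lambda(e)\le\frac{d^2}{4}\max_{|\omega|\le\pi/\lambda}|R[\E^{j\omega}]|^2 .
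\end{equation}

First, let $R[z]=1-z^{-1}$. Once $|x_n|\le\mu$, we have $|w_n|\le\max(d/2,\,|w_{n-1}|-(L-\mu))$. Therefore $|w_n|\le d/2$ eventually, the quantizer recovers, and
\begin{equation}\label{eq:first}
 D_\lambda(R)\le\frac{\pi^2d^2}{4\lambda^2}.
\end{equation}

Next, insert a limiter \cite{ST} that clips $w_n$ to $[-d/2,d/2]$ before it enters the feedback filter, and require
\begin{equation}\label{eq:l1}
 \sum_{k\ge1}|r_k|\le\Gamma:=1+2(L-\mu)/d .
\end{equation}
Whenever $|x_n|\le\mu$, we have $|u_n|\le L+d/2$, regardless of the past. The limiter is then inactive, and \eqref{eq:fir} applies to the clipped sequence.

We take the filters of G\"unt\"urk \cite{Gunturk}. Fix an integer $q\ge\pi^2/(2\ln\Gamma)$, and let
\begin{equation}\label{eq:gunturk}
 R[z]=1-\sum_{i=0}^{K-1}c_iz^{-n_i},\qquad n_i=1+qi^2,\qquad c_i=\prod_{\substack{0\le l<K\\ l\ne i}}\frac{n_l}{n_l-n_i}.
\end{equation}
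Put $S=\prod_{l\ge1}(1+1/(ql^2))\le\exp(\pi^2/(6q))$. For $1\le i<K$,
\[
 \prod_{\substack{1\le l<K\\ l\ne i}}\frac{l^2}{|l^2-i^2|}=\frac{2\,((K-1)!)^2}{(K-1-i)!\,(K-1+i)!}\le2 .
\]
Hence $|c_0|\le S$ and $|c_i|\le2S/(qi^2)$. The sum of these bounds is at most $\exp(\pi^2/(2q))$, which proves \eqref{eq:l1}.

The value $R[\E^{j\omega}]$ is the error at $t=0$ of the polynomial that interpolates $\E^{-j\omega t}$ at the nodes $n_i$. The Hermite--Genocchi formula and $n_i\le q(i+1)^2$ give
\[
 |R[\E^{j\omega}]|\le\frac{|\omega|^K}{K!}\prod_{i<K}n_i\le(qK|\omega|)^K .
\]
With $K=\lfloor\lambda/(\E\pi q)\rfloor$, this is at most $\E^{-K}$ in the band. The quantizer with the limiter therefore satisfies
\begin{equation}\label{eq:limiter}
 M_\lambda(v-x)\le\frac{d^2}{4}\exp\bigl(-2\lfloor\lambda/(\E\pi q)\rfloor\bigr)
\end{equation}
for every admissible input.

\section{Examples}

We apply the results to two families of filters, keeping $Q$, $s$, and $a$ fixed.

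For the ideal lowpass weight and a fixed $\nu>1$, the optimal squared amplitude response in \cite{Ohno} is $\nu^{1-\lambda}$ in the band and $\nu$ outside it. The same response appears in \cite{OE}. Its predicted MSE is $\sigma_x^2/(\nu^\lambda-1)$. Consider any stable approximation, of any order and phase, with $\|R\|^2<\nu$ and a predicted MSE \eqref{eq:pred} of at most $\nu^{-1}\sigma_x^2\exp(-C_1\sqrt\lambda)$. Theorem \ref{th:collapse} gives $D_\lambda(R)\ge a^2/16$ for large $\lambda$. This holds even if all the zeros of $R[z]$ lie strictly inside the unit circle, in which case no signal in the loop can diverge.

The filters \eqref{eq:gunturk} have $\|R\|^2\le1+\Gamma^2$ and $I_\lambda(R)\le\E^{-2K}$. Without the limiter, Theorem \ref{th:collapse} again gives $D_\lambda(R)\ge a^2/16$ for large $\lambda$. With the limiter, the same filter and the same static quantizer achieve the exponential bound \eqref{eq:limiter} for the same inputs.

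\section{Conclusions}

We have analyzed quantizers with LTI error feedback without neglecting overload. For a fixed quantizer and perturbation amplitude, and filter energy at most $\E^\lambda$, a finite excursion of the input limits the worst-case decay of the MSE to $\exp(-O(\ln^2\lambda))$. A limiter removes this restriction.

Two questions remain open. There is a gap between \eqref{eq:main} and the polynomial rate \eqref{eq:first}, and we do not know whether any linear filters achieve a superpolynomial rate. Also, our perturbations have an unrestricted spectrum, so the lower bounds do not cover the case where all inputs are exactly bandlimited.

\appendices

\section{Proof of Theorem \ref{th:trap}}\label{app:1}

Put
\[
 m=\lfloor2N/3\rfloor,\qquad A=\sum_{k=0}^m|h_k|,\qquad\tau=\frac{a|h_N|}{24N}.
\]
Then $m<N\le2m+1$, and steepness gives $\tau\ge6LA\ge6L$.

Let $\xi_0,\xi_1,\ldots$ be variables in $[-a/4,a/4]$. For use in Appendix \ref{app:4}, we also allow an offset $g_n$ for $n\ge N$ such that
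\begin{equation}\label{eq:offset}
 |g_n|\le3a/4,\qquad g_n\text{ is a Borel function of }\xi_0,\ldots,\xi_{n-(N-m)} .
\end{equation}
We construct an input with $x_n=s_n+g_n+\xi_n$ for $n\ge N$ that satisfies \eqref{eq:trap}. The theorem is the case $g=0$.

\subsection{A delayed loop}

Define an auxiliary loop from which the short lags are removed. Set $\bar e_n=-\xi_n$ for $0\le n<N$. For $n\ge N$, set
\begin{equation}\label{eq:aux}
 y_n=-\sum_{k=m+1}^nh_k\bar e_{n-k},\qquad\bar v_n=L\sgn y_n,\qquad\bar e_n=\bar v_n-s_n-g_n-\xi_n ,
\end{equation}
where $\sgn0=1$. By induction, $\bar e_n$ depends only on the $\xi_i$ with $i\le n$, and $y_n$ and $\bar v_n$ depend only on those with $i\le n-m-1$. As $m+1\ge N-m$, the sum $\bar e_n+\xi_n$ depends only on those with $i\le n-(N-m)$. Now write
\begin{equation}\label{eq:split}
 y_n=\sum_{k=m+1}^nh_k\xi_{n-k}-\sum_{k=m+1}^nh_k(\bar e_{n-k}+\xi_{n-k}).
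\end{equation}
The second sum depends only on the $\xi_i$ with $i\le n-N-1$. Thus, when all the other variables are fixed, $y_n$ is an affine function of $\xi_{n-N}$ with slope $h_N$.

Take the $\xi_i$ to be independent and uniform on $[-a/4,a/4]$. Integrating over $\xi_{n-N}$ first, we find for every value of $\xi_0,\ldots,\xi_{n-N-1}$ that
\begin{equation}\label{eq:small}
 \Pr\bigl(|y_n|<\tau\mid\xi_0,\ldots,\xi_{n-N-1}\bigr)\le\frac{4\tau}{a|h_N|}=\frac1{6N}.
\end{equation}

\subsection{Choice of the perturbation}

We select one sequence $\xi$ for which $|y_n|\ge\tau$ for all $n\ge N$. This step is a one-sided form of the Lov\'asz local lemma; compare \cite{PS}. We prove it directly by a weighted version of the method of conditional expectations \cite{ES}.

For $l\ge N$, let $f_{l,n}$ be the probability of $|y_l|<\tau$ given $\xi_0,\ldots,\xi_{n-1}$, defined by integrating over the remaining variables. For $l<N$, let $f_{l,n}=0$. Define
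\[
 \Phi_n=\sum_{l=n}^{n+N}(1+1/N)^{l-n}f_{l,n}.
\]
By \eqref{eq:small}, $f_{l,n}\le1/(6N)$ whenever $l\ge n+N$. Hence $\Phi_0\le\E/(6N)$, and the average of $\Phi_{n+1}$ over $\xi_n$ is at most
\[
 \frac{N}{N+1}\Phi_n+\frac{\E}{6N}.
\]
Choose the $\xi_n$ successively so that $\Phi_{n+1}$ does not exceed its average. Induction gives
\[
 \Phi_n\le\frac{\E(N+1)}{6N}\le\frac\E3<1 .
\]
For $n\ge N$, the term $f_{n,n}$ of $\Phi_n$ is the indicator of $|y_n|<\tau$. It must therefore be zero.

\subsection{The actual loop}

We construct $x$ by induction so that $e=\bar e$. Let $n<N$, and put $c=-\sum_{k=1}^nh_ke_{n-k}$. The map $t\mapsto Q(t+\xi_n+c)$ is a nondecreasing map of the finite set of levels into itself, so it has a fixed point $t$. Choose $x_n=t+\xi_n$. Then $|x_n|\le L+a/4$, and \eqref{eq:u} gives $v_n=t$ and $e_n=-\xi_n$.

For $n\ge N$, choose $x_n=s_n+g_n+\xi_n$. If $e_i=\bar e_i$ for all $i<n$, then
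\begin{equation}\label{eq:diff}
 u_n-y_n=x_n-\sum_{k=1}^mh_k\bar e_{n-k}.
\end{equation}
Since $|x_n|\le L$ and $|\bar e_i|\le2L$, the right side is at most $2LA\le\tau/2$ in magnitude. Thus $u_n$ has the sign of $y_n$, and $|u_n|\ge\tau/2\ge3L$. It follows that $v_n=\bar v_n$ and $e_n=\bar e_n$. This completes the induction and proves \eqref{eq:trap}.

\section{Proof of Theorem \ref{th:growth}}\label{app:2}

Write $I=I_\lambda(R)$, $W=W_\kappa$, and $f(t)=\sum_kr_kt^k$ for $|t|\le1$. The function $f$ is continuous on the closed unit disk and analytic inside it, with $f(0)=1$.

We first bound $f$ near $t=1$. Let $J=\ln(1+\|R\|^2)\le2\lambda$. By concavity, the mean of $\ln^+|f|^2$ on the unit circle is at most $J$. Subharmonicity at the origin, together with concavity applied on the band, gives
\begin{equation}\label{eq:jensen}
 0\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|f(\E^{j\omega})|^2d\omega\le\frac1\lambda\ln(\lambda I)+J .
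\end{equation}
In particular, $I>0$.

Let $\delta=1/(2\lambda^4)$ and $\rho=1-\delta$. The Poisson kernel $(1-\rho^2)/|1-\rho\E^{j\omega}|^2$ is at most $2/\delta$. Outside the band it is at most $\delta\lambda^2$, because there $|1-\rho\E^{j\omega}|^2\ge4\rho\sin^2(\omega/2)\ge2/\lambda^2$. Its mass $\beta$ outside the band, with respect to $d\omega/2\pi$, therefore satisfies $\beta\le\delta\lambda^2\le1/2$. Subharmonicity at $\rho$ and concavity yield
\[
 \ln|f(\rho)|^2\le(1-\beta)\ln(4I/\delta)+\delta\lambda^2J .
\]
By \eqref{eq:jensen}, $-\ln(4I/\delta)\le-\ln(\lambda I)\le\lambda J$. As $\beta\lambda J\le1$ and $\delta\lambda^2J\le1$, we obtain
\begin{equation}\label{eq:frho}
 |f(\rho)|^2\le8\E^2\lambda^4I .
\end{equation}

There is nothing more to prove if $W=\infty$. Otherwise, define the increasing sequence
\[
 F(0)=1,\qquad F(n)=(\kappa n^2)^{1+\log_{3/2}n}\quad(n\ge1).
\]
We claim that
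\begin{equation}\label{eq:hn}
 |h_n|\le WF(n)\qquad(n\ge0).
\end{equation}
This holds for $n=0$. It also holds for steep $n$, since then $|h_n|\le Wn$. If $n\ge1$ is not steep, let $m=\lfloor2n/3\rfloor$. Then $m+1\le n$ and $F(m)\le(\kappa n^2)^{\log_{3/2}n}$, so the induction hypothesis gives $|h_n|\le\kappa n^2WF(m)\le WF(n)$.

Since $\ln\kappa\le7\lambda$, we have $\ln F(n)\le C\lambda\sqrt n$ for $n\ge1$. Hence there is an integer $n_0\le C\lambda^{10}$ such that $F(n)\le\E^{\delta n/2}$ for $n>n_0$. Consequently,
\[
 \sum_{n\ge0}F(n)\rho^n\le(n_0+1)F(n_0)+\frac2\delta\le\exp\bigl(C\ln\lambda\,\ln(\kappa\lambda)\bigr).
\]
The series $\sum_nh_n\rho^n$ thus converges absolutely, and its product with $f(\rho)$ is one. Combining this identity with \eqref{eq:frho} and \eqref{eq:hn} proves \eqref{eq:growth}.

\section{Proof of Theorem \ref{th:main}}\label{app:3}

Let $\kappa=144L/a$, $a_0=\min(a,d)$, and $I=I_\lambda(R)$. By Theorem \ref{th:growth}, whether $W_\kappa$ is finite or not, there is a number $V$, equal either to one or to $|h_N|/N$ for a steep index $N$, such that
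\begin{equation}\label{eq:V}
 V^2I\ge\exp\bigl(-C\ln\lambda\,\ln(\lambda L/a)\bigr).
\end{equation}
If $V=1$, set $N=0$.

There is an input with $|x_n|\le L+a/2$ for all $n$ such that, for $n\ge N$, $|x_n-s_n|\le a/2$ and $u_n$ is at a distance of at least $a_0V/72$ from every threshold. Indeed, if $V=1$, we choose the samples successively. As $x_n$ varies, $u_n$ sweeps an interval of length $a$, which contains a point at a distance of at least $a_0/2$ from the thresholds. If $N$ is steep, we use Theorem \ref{th:trap}. The thresholds lie in $[-L,L]$, so their distance from $u_n$ is at least $2|u_n|/3\ge aV/72$.

The mean of $|R[\E^{j\omega}]|^2$ over $(0,\pi/\lambda)$ is $\lambda I$. Choose $\omega$ in this interval such that $G:=|R[\E^{j\omega}]|\ge\sqrt I$. Define
\[
 Z=\min\Bigl(\frac{a_0V}{100},\frac{a}{4G}\Bigr),\qquad
 \zeta_n=Z\min\Bigl(1,\frac{\max(n-N,0)}{T_0}\Bigr)\cos\omega n,\qquad\eta=R[z]\zeta .
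\]
The ramp changes by at most $\min(1,k/T_0)$ over $k$ samples. Hence, for sufficiently large $T_0$,
\[
 |\eta_n|\le ZG+Z\sum_k|r_k|\min(1,k/T_0)\le a/2\qquad\text{for all }n .
\]
Both $x+\eta$ and $x-\eta$ are then admissible.

Adding $\pm\zeta_n$ to $u_n$ does not cross a threshold. Substitution in \eqref{eq:loop} shows that the inputs $x\pm\eta$ produce the signals $u\pm\zeta$ and $w\mp\zeta$, and the same output $v$. Their errors are $e\mp\eta$. Since $\sqrt{M_\lambda}$ is a seminorm,
\[
 \max\bigl(M_\lambda(e-\eta),M_\lambda(e+\eta)\bigr)\ge M_\lambda(\eta).
\]
Up to a sequence tending to zero, $\eta$ is a sinusoid of amplitude $ZG$ whose frequency lies strictly inside the band. Therefore
\[
 M_\lambda(\eta)=\frac{Z^2G^2}2\ge\frac{a_0^2}{2}\min\Bigl(\frac{V^2I}{10^4},\frac1{16}\Bigr),
\]
and \eqref{eq:V} gives \eqref{eq:main}. Note that, for $n\ge N$, the values $u_n\pm\zeta_n$ remain bounded away from the thresholds.

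\section{Proof of Theorem \ref{th:collapse}}\label{app:4}

Choose $\lambda_0$ so that Assumption \ref{as:1} holds for $\lambda\ge\lambda_0$. Set $\kappa=144L/a$, $B=\lceil8\lambda L/a\rceil$, and $N_0=6B$.

We first show that there is a steep index $N\ge N_0$. Suppose that there is none. Then $W_\kappa\le\max_{k<N_0}|h_k|<\infty$. By \eqref{eq:hn}, the series $\sum_kh_kt^k$ converges for $|t|<1$, so the function $f$ of Appendix \ref{app:2} has no zeros there. Thus $\ln|f|^2$ is harmonic and has mean zero on each circle $|t|=r<1$. The mean of its positive part is at most $J_\nu=\ln(1+\nu)$, and hence so is the mean of its negative part. The Poisson formula on these circles gives, as $r\to1$,
\[
 |1/f(t)|\le\exp\bigl(J_\nu/(1-|t|)\bigr).
\]
Cauchy's estimate on the circle of radius $1-N_0^{-1/2}$ now yields $W_\kappa\le\exp((J_\nu+2)\sqrt{N_0})$. By Theorem \ref{th:growth},
\[
 I_\lambda(R)\ge\exp\bigl(-2(J_\nu+2)\sqrt{N_0}-C\ln\lambda\,\ln(\kappa\lambda)\bigr).
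\]
This contradicts the hypothesis if $C_1$ is sufficiently large in terms of $\nu$ and $L/a$.

Fix a steep $N\ge6B$, and apply the construction of Appendix \ref{app:1} with the following offset. For a sequence $c$, write $\langle c\rangle_n=B^{-1}\sum_{i=0}^{B-1}c_{n-i}$. Divide the times $n\ge N$ into consecutive blocks of length $2B$. On each block, let $g_n$ be a constant $g\in\{-3a/4,3a/4\}$ such that
\begin{equation}\label{eq:sign}
 g\sum_{n\text{ in the second half of the block}}\langle\bar v-s\rangle_n\le0 ,
\end{equation}
taking the positive value in the case of a tie.

We check that this rule is well defined. If the block starts at $n_1$, the values of $\bar v$ on it are determined by the $\bar e_i$ with $i\le n_1+2B-m-2$. Since $2m+2-N\ge(N+2)/3\ge2B$, these indices are at most $n_1-(N-m)<n_1$. Hence the offset can be defined block by block, and it satisfies \eqref{eq:offset}. We obtain an admissible input for which \eqref{eq:trap} holds and $e=\bar e$.

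On the second half of a block, $\langle e\rangle_n=\langle\bar v-s\rangle_n-g-\langle\xi\rangle_n$. By \eqref{eq:sign}, the average of these $B$ values is at least $3a/4-a/4=a/2$ in magnitude. Therefore
\[
 \liminf_{T\to\infty}\frac1T\sum_{n<T}\langle e\rangle_n^2\ge\frac{a^2}8 .
\]
The gain of the moving average is at most one in the band, and at most $1/(B|\sin(\omega/2)|)\le\lambda/B$ outside it. Applying Parseval's identity to the first $T$ samples of $e$ and using $|e_n|\le2L$, we get
\[
 \frac{a^2}8\le M_\lambda(e)+\frac{4L^2\lambda^2}{B^2}\le M_\lambda(e)+\frac{a^2}{16},
\]
which proves \eqref{eq:collapse}.

\section{Proofs of Theorems \ref{th:stat} and \ref{th:gauss}}\label{app:5}

For Theorem \ref{th:stat}, take the solution constructed in Appendix \ref{app:3} or \ref{app:4}, and extend it by zero to negative times. All its signals are bounded because $\sum_k|h_k|<\infty$. For large $n$, $|x_n|\le a$ and $u_n$ is bounded away from the thresholds.

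Choose lengths $T$ along which the upper limit in \eqref{eq:mse} is attained, and consider the uniform distribution on the first $T$ shifts of $(x,u,v,w)$. By compactness in the product topology, a subsequence converges weakly to a stationary law. This law is supported on limits of shifts by amounts tending to infinity. Every such limit satisfies $|x_n|\le a$ and \eqref{eq:loop} for all $n$, since $\sum_k|r_k|<\infty$ and $Q$ is continuous away from its thresholds.

Along this subsequence, the sample autocorrelations of $e$ converge to the autocorrelations under the limit law. The periodogram measures thus converge weakly to the corresponding spectral measure. As the band is closed, its limiting measure is at least $M_\lambda(e)$. Finally, multiply all four processes by one independent, equiprobable random sign. This makes their means zero and preserves their autocorrelations. It also preserves \eqref{eq:loop}, because $Q$ is odd away from its thresholds.

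For Theorem \ref{th:gauss}, let $\kappa=16T^4L/\sigma\le\E^{7\lambda}$. If the constant in the hypothesis is sufficiently large, Theorem \ref{th:growth} gives $W_\kappa>1$, so there is a $\kappa$-steep index $N$. Define $m$ and $A$ as in Appendix \ref{app:1}, and put $\tau=8T^2LA$. Run the delayed loop \eqref{eq:aux} with $s=g=0$ and with independent zero-mean Gaussian variables $\xi_i$ of variance $\sigma^2$. For $n\ge N$, \eqref{eq:split} gives
\[
 \Pr(|y_n|<\tau)\le\frac{\tau}{\sigma|h_N|}\le\frac1{2T^2}.
\]
With $x_n=\xi_n$, the right side of \eqref{eq:diff} has a mean absolute value of at most $2LA$. By Markov's inequality, it exceeds $\tau/2$ in magnitude with probability at most $1/(2T^2)$.

With probability at least $1-1/T$, neither event occurs for any $N\le n<N+T$. By Fubini's theorem, the same bound holds conditionally on some fixed values of $\xi_0,\ldots,\xi_{N-1}$. The fixed-point construction in Appendix \ref{app:1} converts these values into an input segment $x_0,\ldots,x_{N-1}$. When neither event occurs, the induction based on \eqref{eq:diff} gives $|u_n|\ge\tau/2\ge4L$ for $N\le n<N+T$, as required.

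\end{document}
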